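\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\begin{center}
ON THE GENERALIZED HILL PROCESS FOR SMALL PARAMETERS\\
UNDER SERIAL DEPENDENCE
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent \textit{ABSTRACT}.\\
Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of $n$ consecutive terms of a strictly stationary sequence $X_i\ge1$, and let
\[
T_n(\tau)=k^{-\tau}\sum_{j=1}^k j^\tau(\log X_{n-j+1,n}-\log X_{n-j,n}).
\]
Lo, Deme and Diop found the limit laws of $T_n(\tau)$ for $0<\tau\le1/2$ when the observations are independent. We remove independence and weaken the conditions on the marginal law. For a nonnegative extreme value index, the limit at $\tau=1/2$ is Gaussian with variance $\sum_h\E\Theta_h^{1/2}$, where $\Theta$ is the spectral tail process of the standardized sequence. For $\tau<1/2$ it is an integral of a Poisson cluster process. The laws of the independent case persist if and only if the extremes do not cluster. For heavy tails, we also show that $\E(\sum_h\Theta_h^{1-\tau})^{\tau/(1-\tau)}<\infty$ is the exact condition on the clusters for the rates of the independent case to persist.

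\bigskip

\noindent\textbf{Subject classification} 62G32, 60G70, 60F05, 60G10.

\section{Introduction}

This paper studies the generalized Hill process of a time series. Let $(X_i)_{i\in\mathbb Z}$ be strictly stationary, with $X_i\ge1$ and marginal distribution function ($df$) $F$. Denote by $X_{1,n}\le\dots\le X_{n,n}$ the order statistics of $X_1,\dots,X_n$ and put
\begin{equation}
T_n(\tau)=k^{-\tau}\sum_{j=1}^k j^\tau(\log X_{n-j+1,n}-\log X_{n-j,n}),\qquad \tau>0.
\end{equation}
The sequence $k=k(n)$ is always \emph{intermediate}: $k\to\infty$ and $k/n\to0$. Recall that $F\in D(G_\gamma)$ means that, for some constants $a_n>0$ and $b_n$,
\[
F^n(a_nx+b_n)\to G_\gamma(x)=\exp\{-(1+\gamma x)^{-1/\gamma}\},\qquad 1+\gamma x>0,
\]
with $G_0(x)=\exp(-e^{-x})$. For $\gamma>0$, $\tau T_n(\tau)$ estimates $\gamma$, and $T_n(1)$ is Hill's estimator.

\medskip

\noindent For independent data, asymptotic normality for $\tau>1/2$ was studied by Diop and Lo \cite{DL}. Lo, Deme and Diop \cite[Theorem 2]{LDD} treated $0<\tau\le1/2$ and $\gamma\ge0$, under conditions recalled in Section \ref{appl}. Their limit is standard normal for $\tau=1/2$. For $\tau<1/2$ it is
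\[
\mathcal L(\tau)=\zeta(2-2\tau)^{-1/2}\sum_{j\ge1}j^{\tau-1}(E_j-1),
\]
where the $E_j$ are independent standard exponentials and $\zeta$ is Riemann's function. General weights were then considered in \cite{LD}, and a model with $\gamma<0$ in \cite{FLAN}. These three papers use the Malmquist representation of uniform order statistics, which requires independence. The theory of extreme sums of Cs\"org\H{o}, Haeusler and Mason \cite{CHM}, where integrals of a Poisson process already appear as limits, also concerns independent data.

\medskip

\noindent For dependent data, Hill's estimator was studied by Hsing \cite{Hs}, and large classes of estimators by Drees \cite{Dr,Dr2} through weighted approximations of the tail quantile process; see also \cite{CG}. At a small argument $x$, the logarithmic form of that process has size $x^{-1/2}$, while $T_n(\tau)$ integrates it against $x^{\tau-1}dx$. So this method stops at $\tau>1/2$. We know of no limit law for $\tau\le1/2$ under dependence.

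\medskip

\noindent Theorem \ref{t1} gives these laws for mixing, associated and transformed Gaussian sequences with summable tail covariances. Its dependence conditions put no restriction on $k$, and it contains the theorem of \cite{LDD}. Theorem \ref{t2} gives a necessary and sufficient condition on the clusters for the rates to be those of the independent case.

\medskip

\noindent We describe clusters with the tools of Davis and Hsing \cite{DH}, Basrak and Segers \cite{BS}, and Dombry, Hashorva and Soulier \cite{DHS}. The constant in our condition is one of the cluster constants of Buritic\'a, Mikosch and Wintenberger \cite{BMW}, which arise in large deviations and stable limits of sums. Lemma \ref{lclt} is a triangular array relative of the central limit theorems with infinite variance of Matsui and Mikosch \cite{MM}.

\medskip

\noindent Section \ref{rep} sets out the representations and conditions. The theorems are stated and proved in Section \ref{res} and applied in Section \ref{appl}. The lemmas they rely on are in Section \ref{lem}, and Section \ref{conc} concludes.

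\section{Representation Tools and Conditions}\label{rep}

Limits are taken as $n\to\infty$ unless otherwise stated. The symbol $\leadsto$ denotes convergence in law, and $C$ is a constant which may change from line to line.

\subsection{The marginal law}

Put $Q(u)=\log F^{-1}(1-u)$. We write $\log X_i=Q(U_i)$, where $(U_i)$ is strictly stationary with uniform margins. For continuous $F$ one takes $U_i=1-F(X_i)$; otherwise one randomizes within the atoms. Let $U_{1,n}\le\dots\le U_{n,n}$ be the order statistics, and define a counting function, a measure and a threshold by
\[
N_n(t)=\#\{1\le i\le n:nU_i<t\},\quad \mu_n(a,b]=Q(a/n)-Q(b/n),\quad t_n=nU_{k+1,n}.
\]
Since $N_n=j$ on $(nU_{j,n},nU_{j+1,n}]$, we have
\begin{equation}\label{int}
k^\tau T_n(\tau)=\int_{(0,t_n]}N_n(t)^\tau\mu_n(dt).
\end{equation}

Let $F\in D(G_\gamma)$ and $\beta=\max(-\gamma,0)$. By \cite[Section 3.5]{HF}, there is a positive function $s$, regularly varying at $0$ with index $\beta$, such that
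\begin{equation}\label{doa}
\lim_{u\to0}\frac{Q(ux)-Q(u)}{s(u)}=\int_x^1t^{\beta-1}dt,\qquad x>0.
\end{equation}
For $\gamma>0$ we take $s\equiv\gamma$. Put $\ell_n(t)=t^{-\beta}s(t/n)$. By (\ref{doa}) and Potter's bounds, for each $\varepsilon>0$, large $n$ and $0<t,t'\le2k$,
\begin{equation}\label{pot}
\mu_n[t,2t]\le Ct^\beta\ell_n(t),\qquad \ell_n(t')\le C\ell_n(t)\max(t/t',t'/t)^\varepsilon.
\end{equation}

We consider $\tau>0$ with $\lambda:=\tau+\beta\le1/2$. For $\gamma\ge0$ this is the range $0<\tau\le1/2$. The centering is
\[
e_n=k^{-\tau}\int_{(0,k]}t^\tau\mu_n(dt)=\tau\int_0^1x^{\tau-1}\{Q(xk/n)-Q(k/n)\}\,dx,
\]
and the scale is
\[
v_n=s(1/n)\ \text{ if }\lambda<\tfrac12,\qquad
v_n=2\tau\Big(\int_1^k\ell_n(t)^2\frac{dt}t\Big)^{1/2}\ \text{ if }\lambda=\tfrac12 .
\]
For $\gamma>0$ this is $v_n=\gamma w_k$, where $w_k=1$ if $\tau<1/2$ and $w_k=(\log k)^{1/2}$ if $\tau=1/2$. We shall use that
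\begin{equation}\label{small}
\sup_{1\le t\le k}\ell_n(t)=o(v_n)\qquad\text{if }\lambda=1/2.
\end{equation}
Indeed, if $k\ge A^2$, then $[1,k]$ contains $[t,At]$ or $[t/A,t]$. The uniform convergence theorem for slowly varying functions gives $v_n^2\ge(4\tau^2+o(1))\ell_n(t)^2\log A$ uniformly in $t$, and $A>1$ is arbitrary.

Our only further condition on $F$ is local, at the threshold:
\begin{equation}
k^\tau\mu_n(k-M\sqrt k,\,k+M\sqrt k]=o(v_n)\quad\text{for every }M>0. \tag{L}
\end{equation}
Let $\mathcal F_\gamma$ be the set of $F\in D(G_\gamma)$ such that, near $0$, $Q$ is locally absolutely continuous and $u|Q'(u)|\le Cs(u)$ a.e. For such $F$ the left side of (L) is $O(k^{\lambda-1/2}\ell_n(k))$. By (\ref{pot}) and (\ref{small}), (L) then holds for every intermediate $k$.

\subsection{The dependence}

The first condition is the regular variation of the sequence $(1/U_i)$, in the form given in \cite{BS}.

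\medskip
\noindent (R) Given $U_0<u$, the finite-dimensional laws of $(U_0/u,(U_0/U_h)_{h\in\mathbb Z})$ converge as $u\to0$ to those of $(V,\Theta)$, where $\Theta\in[0,\infty)^{\mathbb Z}$, and $V$ is uniform on $(0,1)$ and independent of $\Theta$.
\medskip

The sequence $\Theta$ is the spectral tail process, and $\Theta_0=1$. We say that the extremes \emph{do not cluster} if $\Theta_h=0$ a.s. for all $h\ne0$. Put
\[
W(x)=\sum_{h\in\mathbb Z}x_h^{1-\tau},\qquad \kappa(\tau)=\E\,W(\Theta)^{\tau/(1-\tau)}\in[1,\infty].
\]
In particular, $\kappa(1/2)=\sum_{h\in\mathbb Z}\E\Theta_h^{1/2}$.

Let $\mathcal M_u$ be the set of bounded nonincreasing $f:(0,1)\to[0,\infty)$ that vanish on $[u,1)$. Write $\|f\|^2=\int_0^1f^2$ and $S_I=\sum_{i\in I}f(U_i)$, and let
\[
\rho(m,u)=\sup_{f\in\mathcal M_u,\ \|f\|=1}\ \sum_{h>m}|\Cov(f(U_0),f(U_h))|.
\]
The second condition is the summability of the tail covariances:
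\begin{equation}
\lim_{m\to\infty}\lim_{u\to0}\rho(m,u)=0. \tag{S}
\end{equation}
It implies that, for some $u_0>0$ and all finite $I\subset\mathbb Z$,
\begin{equation}\label{var}
\Var S_I\le C\,|I|\,\|f\|^2,\qquad f\in\mathcal M_{u_0}.
\end{equation}
The third condition, (W), is that \emph{at least one} of the following holds.

\medskip
\noindent (W1) The strong mixing coefficients of $(U_i)$ satisfy $\alpha(h)=o(h^{-2})$.

\smallskip
\noindent (W2) For all $f\in\mathcal M_1$, all real $z$ and all disjoint finite sets $I,J$,
\[
|\E e^{\ii z(S_I+S_J)}-\E e^{\ii zS_I}\E e^{\ii zS_J}|\le Cz^2\sum_{i\in I,j\in J}|\Cov(f(U_i),f(U_j))|.
\]
Associated sequences satisfy (W2); this is Newman's inequality \cite{Ne}.

\subsection{Clusters and max-stable sequences}

Under (R), there is a shift invariant $\sigma$-finite measure $\nu$ on $[0,\infty)^{\mathbb Z}\setminus\{0\}$, the tail measure, such that for measurable $H\ge0$
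\begin{equation}\label{nu}
\int H(x)\I\{x_0>0\}\,\nu(dx)=\int_0^\infty\E H(\Theta/t)\,dt;
\end{equation}
see \cite[Theorem 2.9]{DHS}. Let $\Pi$ be a Poisson process with intensity $\nu$ and put $\xi_i=\max_{x\in\Pi}x_i$. Then $(\xi_i)$ is stationary and max-stable with unit Fr\'echet margins, every such sequence arises in this way, and $(1-e^{-1/\xi_i})$ satisfies (R) with the same $\Theta$ \cite[Remark 2.2 and Section 3]{DHS}. We say that $(U_i)$ is of \emph{max-stable type} if $U_i=1-e^{-1/\xi_i}$. Such sequences are associated \cite{MO}.

Suppose that $\|\Theta\|_1=\sum_h\Theta_h<\infty$ a.s., and put $q=\Theta/\|\Theta\|_1$. Let $\Xi$ be a Poisson process of points $(y,q)$, whose intensity $\mathfrak m$ is the product of Lebesgue measure on $(0,\infty)$ and the law of $q$. Define
\[
c_q(x)=\#\{h:xq_h>1\},\qquad N(t)=\sum_{(y,q)\in\Xi}c_q(t/y).
\]
Note that $c_q(x)\le x$, that $c_q(x)=0$ for $x\le1$, and that $\E N(t)=t$. Our non-Gaussian limit is
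\begin{equation}\label{limit}
\mathcal L_\Theta(\tau,\beta)=\int_0^\infty\{N(t)^\tau-t^\tau\}\,t^{\beta-1}dt .
\end{equation}
In Theorem \ref{t2}, conditions (S) and (W) are replaced by the convergence of the extremes to this cluster process:

\medskip
\noindent (P) $\|\Theta\|_1<\infty$ a.s., and the finite-dimensional laws of $N_n$ converge to those of $N$.
\medskip

\noindent This holds under the usual mixing and anticlustering conditions \cite{DH,BS,BMMW}. By Lemma \ref{lpp}, it also follows from (R), (S) and (W).

\section{The results}\label{res}

Put $Z_n=k^\tau(T_n(\tau)-e_n)/v_n$.

\begin{theorem}\label{t1}
Assume (R), (S) and (W). Then $\kappa(1/2)<\infty$. Let $F\in D(G_\gamma)$, let $\tau>0$ satisfy $\lambda=\tau+\max(-\gamma,0)\le1/2$, and let $k$ be any intermediate sequence satisfying (L). Then
\begin{equation}\label{main}
Z_n\leadsto
\begin{cases}
\mathcal N(0,\kappa(1/2))&\text{if }\lambda=1/2,\\
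\mathcal L_\Theta(\tau,\beta)&\text{if }\lambda<1/2.
\end{cases}
\end{equation}
In the second case, the integral (\ref{limit}) is a.s. absolutely convergent.
\end{theorem}

In the next theorem the sequence $(U_i)$ is fixed and the marginal law varies.

\begin{theorem}\label{t2}
Assume (R) and (P), and let $\gamma>0$ and $0<\tau\le1/2$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\kappa(\tau)<\infty$.
\item[(b)] There is a sequence $k_n^*\to\infty$ such that (\ref{main}) holds for all $F\in\mathcal F_\gamma$ and all intermediate $k\le k_n^*$. Here, for $\tau<1/2$, (\ref{limit}) exists as the limit in $L^1$ of the integrals over $(0,A)$, $A\to\infty$.
\item[(c)] There is a sequence $k_n^*\to\infty$ such that, for all $F\in\mathcal F_\gamma$ and all intermediate $k\le k_n^*$, the sequence $Z_n-c_n$ is tight for some constants $c_n$.
\end{enumerate}
If $(U_i)$ is of max-stable type, then (a) alone implies (P), and it implies (\ref{main}) for all $F\in\mathcal F_\gamma$ and all intermediate $k$.
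\end{theorem}

\begin{remark}
Independent sequences satisfy (R), (S) and (W), and Corollary \ref{cor} recovers the theorem of \cite{LDD} from Theorem \ref{t1}. Condition (L) serves only to replace $t_n$ by $k$ in (\ref{int}).
\end{remark}

Both proofs use the following three facts. Put
\[
J_n(a,b)=v_n^{-1}\int_{(a,b]}\{N_n(t)^\tau-t^\tau\}\,\mu_n(dt).
\]
First, let $0<d<k$. On the event $\{N_n(k-d)\le k<N_n(k+d),\ N_n(k)\le2k\}$ we have $|t_n-k|\le d$, so (\ref{int}) gives
\begin{equation}\label{bd}
|Z_n-J_n(0,k)|\le(2k)^\tau\mu_n(k-d,k+d]/v_n .
\end{equation}
Second, under (P),
\begin{equation}\label{win}
\frac1{s(1/n)}\int_{(0,A]}\{N_n(t)^\tau-t^\tau\}\mu_n(dt)\leadsto\int_0^A\{N(t)^\tau-t^\tau\}t^{\beta-1}dt,
\end{equation}
jointly for finitely many $A$ and jointly with finitely many values of $N_n$. Indeed, Jensen's inequality gives $\E|N_n(t)^\tau-t^\tau|\le2t^\tau$, and likewise for $N$. So by (\ref{pot}) an interval $(0,a]$, $a\le1$, contributes $O(a^{\lambda/2})$ in $L^1$ to both sides. On $(a,A]$ we enclose the monotone function $N_n^\tau$ between step functions on a fixed partition, apply (P) and (\ref{doa}), and then refine the partition.

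Third, with $\psi(y)=\min(|y|,y^2)$, we have for $x\ge0$ and $t>0$
\begin{equation}\label{tay}
|x^\tau-t^\tau|\le t^{\tau-1}|x-t|,\qquad
|x^\tau-t^\tau-\tau t^{\tau-1}(x-t)|\le t^\tau\psi(x/t-1).
\end{equation}
For the second inequality, note that $1+\tau y-(1+y)^\tau$ is nonnegative and is at most $\tau y$ for $y\ge0$. By Taylor's formula, its ratio to $y^2$ decreases on $[-1,\infty)$ from the value $1-\tau$.

\begin{proof}[Proof of Theorem \ref{t1}]
Lemma \ref{lpp} gives (P). By (\ref{var}), for large $n$,
\begin{equation}\label{vn}
\E(N_n(t)-t)^2\le Ct,\qquad 0<t\le2k.
\end{equation}
Hence the event in (\ref{bd}) with $d=M\sqrt k$ has probability at least $1-C/M^2-o(1)$, and (L) yields $Z_n=J_n(0,k)+o_P(1)$.

\medskip
\noindent\emph{The case $\lambda<1/2$.} By (\ref{tay}) and (\ref{vn}), $\E|N_n(t)^\tau-t^\tau|\le Ct^{\tau-1/2}$. The same bound holds for $N$ by Fatou's lemma, so (\ref{limit}) converges absolutely. Take $\varepsilon<1/2-\lambda$ in (\ref{pot}) and sum over dyadic intervals. This gives
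\[
\limsup_n\E|J_n(A,k)|\le CA^{\lambda-1/2+\varepsilon},\qquad A\ge1.
\]
The result follows from (\ref{win}) on letting $A\to\infty$.

\medskip
\noindent\emph{The case $\lambda=1/2$.} By (\ref{win}) and (\ref{small}), $J_n(0,1)=o_P(1)$. On $(1,k]$ we linearize with (\ref{tay}). By (\ref{vn}) and (\ref{pot}), the error has $L^1$ norm at most
\[
Cv_n^{-1}\int_{(1,k]}t^{\tau-1}\mu_n(dt)\le C\ell_n(1)/v_n\to0 .
\]
Therefore
\[
Z_n=\sum_{i=1}^n\phi_n(nU_i)-\int_0^\infty\phi_n+o_P(1),\qquad
\phi_n(x)=\frac\tau{v_n}\int_{(x\vee1,k]}t^{\tau-1}\mu_n(dt).
\]
We check the hypotheses of Lemma \ref{lclt}. By (\ref{pot}) and (\ref{small}), there is a sequence $\eta_n\to0$ such that $\ell_n\le\eta_nv_n$ on $[1,k]$ and $\phi_n(x)\le\eta_n(x\vee1)^{-1/2}$ for all $x$.

Next substitute $t=xy$ in $\phi_n(x)$, for $1\le x\le k$. By (\ref{doa}), the measure $\mu_n(x\,dy)/s(x/n)$ converges to $y^{\beta-1}dy$ on compact intervals, uniformly in $x$. By (\ref{pot}), large values of $y$ are uniformly negligible. Since $\int_1^\infty y^{\tau+\beta-2}dy=2$, we get for any $A_n\to\infty$
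\begin{equation}\label{phi}
\phi_n(x)\sim2\tau x^{-1/2}\ell_n(x)/v_n\quad\text{uniformly for }1\le x\le k/\sqrt{A_n}.
\end{equation}
Choose $A_n\to\infty$ with $A_n^2\le k$ and $\eta_n^2\log A_n\to0$, and let $I_n=[A_n,k/A_n]$. The integral of $\phi_n^2$ outside $I_n$ is $O(\eta_n^2\log A_n)$, and so is that of $\ell_n(x)^2/(xv_n^2)$ over $[1,k]\setminus I_n$. With (\ref{phi}) and the definition of $v_n$, this gives $\int\phi_n^2\to1$. Finally, (\ref{phi}) shows that $\phi_n(xy)/\phi_n(x)\to y^{-1/2}$, uniformly for $x\in I_n$ and $y$ in compact subsets of $(0,\infty)$.

Lemma \ref{lclt} now gives $\kappa(1/2)<\infty$ and $Z_n\leadsto\mathcal N(0,\kappa(1/2))$. Since $\kappa(1/2)$ depends only on $(U_i)$, taking a Pareto $F$ and $\tau=1/2$ shows that it is finite in all cases.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Condition (a) implies $\|\Theta\|_1<\infty$ a.s. So for sequences of max-stable type it implies (P), by Lemma \ref{lpp}.

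\medskip
\noindent\emph{Step 1: max-stable type, $\tau=1/2$ and (a).} Association gives (W2), so by Theorem \ref{t1} it suffices to check (S). With $R=\nu(x_0>a,\,x_h>b)\le1/a$,
\[
0\le\Cov(\I\{\xi_0>a\},\I\{\xi_h>b\})=e^{-1/a-1/b}(e^R-1)\le R.
\]
Let $f\in\mathcal M_{1/2}$ and $g(z)=f(1-e^{-1/z})$. Integrate against $dg(a)\,dg(b)$, then use (\ref{nu}) and the Cauchy--Schwarz inequality:
\[
0\le\Cov(f(U_0),f(U_h))\le\E\int_0^\infty g(1/t)g(\Theta_h/t)\,dt\le\E\Theta_h^{1/2}\int_0^\infty g(1/t)^2dt.
\]
The last integral is at most $2\|f\|^2$. Thus $\rho(m,1/2)\le2\sum_{h>m}\E\Theta_h^{1/2}$, which proves (S).

\medskip
\noindent\emph{Step 2: max-stable type, $\tau<1/2$ and (a).} Here $v_n=\gamma$, and $\mu_n(dt)\le C\,dt/t$ on $(0,2k]$ for large $n$. We use Lemma \ref{lms} and its functional $D$, which is monotone in $\phi$. For each $C>0$,
\begin{equation}\label{dc}
D\big(C(\cdot\vee A)^{\tau-1}\big)\to0\quad\text{as }A\to\infty.
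\end{equation}
This follows by dominated convergence. The integrand tends to $0$ and is bounded by $Ct^{\tau-1}\min(1,Ct^{\tau-1}W(\Theta))$. As $\tau<1/2$, the integral of this bound in $t$ is a finite multiple of $W(\Theta)^{\tau/(1-\tau)}$.

Let $A<B\le k$. The linear part of $J_n(A,B)$ in (\ref{tay}) is $\sum_i\phi(nU_i)-\int\phi$, with
\[
\phi(x)=\frac\tau\gamma\int_{(x\vee A,B]}t^{\tau-1}\mu_n(dt)\le C(x\vee A)^{\tau-1}.
\]
Since $\E|Y|\le\E\psi(Y)+(\E\psi(Y))^{1/2}$, Lemma \ref{lms} and (\ref{dc}) show that this part tends to $0$ in $L^1$ as $A\to\infty$, uniformly in $B$ and in large $n$.

For the remainder, apply Lemma \ref{lms} to $\phi=t^{-1}\I_{(0,t)}$. We have $\#\{h:\Theta_h>v\}\le v^{\tau-1}W(\Theta)$ and $\min(1,x)\le x^{\tau/(1-\tau)}$, so
\[
\E\psi(N_n(t)/t-1)\le8\int_0^1\E\min\big(1,t^{-1}\#\{h:\Theta_h>v\}\big)dv\le C\kappa(\tau)\,t^{-\tau/(1-\tau)}.
\]
By (\ref{tay}), the remainder has $L^1$ norm $O(A^{-\tau^2/(1-\tau)})$. Hence
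\[
\lim_{A\to\infty}\limsup_n\sup_{A<B\le k}\E|J_n(A,B)|=0.
\]
By (\ref{win}) and Fatou's lemma, the integrals over $(0,A)$ in (\ref{limit}) are Cauchy in $L^1$. It also follows that $J_n(0,k)\leadsto\mathcal L_\Theta(\tau,0)$.

Finally, $t^{\tau-1}\I_{(0,t)}\le(\cdot\vee t)^{\tau-1}$. So Lemma \ref{lms} and (\ref{dc}) give $\E|N_n(t)-t|=o(k^{1-\tau})$, uniformly for $k/2\le t\le2k$. With $d=\varepsilon k^{1-\tau}$, the event in (\ref{bd}) has probability tending to $1$, and the bound there is at most $C\varepsilon$. This proves (\ref{main}) for every intermediate $k$.

\medskip
\noindent\emph{Step 3: (a) implies (b).} Let $(U_i')$ be the sequence of max-stable type with the same $\Theta$. Both sequences satisfy (P). So, for fixed $d$, the vectors $(\log nU_{j,n})_{j\le d+1}$ and $(\log nU'_{j,n})_{j\le d+1}$ have the same limit law, that of the logarithms of the first $d+1$ points of $N$.

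Let $d=k_n^*\to\infty$ so slowly that $U'_{d+1,n}\to0$ in probability and the Prokhorov distance between these vectors, for the maximum norm, is less than $d^{-2}$. By Strassen's theorem they can be coupled to differ by at most $d^{-2}$ with probability tending to $1$. For $F\in\mathcal F_\gamma$, $Q(u)$ is a Lipschitz function of $\log u$ near $u=0$. So for $k\le d$ the two versions of $k^\tau T_n(\tau)$ differ by at most $Ck^{3/2}d^{-2}\to0$, with probability tending to $1$. Steps 1 and 2 now give (b). Clearly (b) implies (c).

\medskip
\noindent\emph{Step 4: a tightness criterion.} Put $Y_K=\int_0^KN(t)^\tau dt/t$ for integers $K\ge2$. We claim that if $\{(Y_K-c_K)/w_K\}$ is tight for some constants $c_K$, then $\kappa(\tau)<\infty$. The idea is to add to $\Xi$ clusters that barely change its law.

Let $h\ge0$ be a bounded function of $(y,q)$ with $\mathfrak m(h>0)<\infty$ and $\int h^2d\mathfrak m\le1$. Let $\Xi'$ be an independent Poisson process with intensity $h\,d\mathfrak m$, and define $N'$ from $\Xi'$ as $N$ from $\Xi$. The law of $\Xi+\Xi'$ has density $e^{-\int h\,d\mathfrak m}\prod_\Xi(1+h)$ with respect to that of $\Xi$. The second moment of this density is $\exp(\int h^2d\mathfrak m)\le e$. Hence
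\[
\PP(\Xi+\Xi'\in\mathcal B)\le\{e\,\PP(\Xi\in\mathcal B)\}^{1/2}\quad\text{for every measurable }\mathcal B.
\]
By tightness and Lemma \ref{lcl}, there is an $L$ such that, for every $K$, the event
\[
\{|Y_K-c_K|\le Lw_K,\ \sup_tN(t)/t\le L\}
\]
fails with probability at most $1/100$. With probability at least $1/2$ it then holds for both $\Xi$ and $\Xi+\Xi'$. In that case, by concavity,
\[
2Lw_K\ge\int_0^K\{(N(t)+N'(t))^\tau-N(t)^\tau\}\frac{dt}t\ge\tau L^{\tau-1}\sum_{(y,q)\in\Xi'}g_K(y,q),
\]
where
\[
g_K(y,q)=\int_0^Kc_q(t/y)t^{\tau-2}dt=y^{\tau-1}\int_0^{K/y}c_q(x)x^{\tau-2}dx.
\]
Therefore
\[
\E\exp\Big(-\sum_{\Xi'}g_K/w_K\Big)=\exp\Big(-\int(1-e^{-g_K/w_K})h\,d\mathfrak m\Big)
\]
is bounded away from $0$, uniformly in $K$ and $h$. Taking the supremum over $h$ gives, by duality in $L^2(\mathfrak m)$,
\begin{equation}\label{dual}
\sup_K\int\min(1,g_K/w_K)^2\,d\mathfrak m<\infty.
\end{equation}
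Note that $\int_0^\infty c_q(x)x^{\tau-2}dx=W(q)/(1-\tau)$.

If $\tau<1/2$, monotone convergence in (\ref{dual}) shows that $\E\int_0^\infty\min(1,y^{\tau-1}W(q))^2dy$ is finite. This quantity is at least $\E W(q)^{1/(1-\tau)}$.

If $\tau=1/2$, put $W_K=\int_0^{\sqrt K}c_q(x)x^{-3/2}dx$. The range $1\le y\le\sqrt K$ contributes at least $\frac12\E\min(W_K^2,\log K)$ to the integral in (\ref{dual}), and this tends to $2\E W(q)^2$.

In both cases Lemma \ref{lcl} gives $\kappa(\tau)<\infty$.

\medskip
\noindent\emph{Step 5: (c) implies (a).} Suppose that $\kappa(\tau)=\infty$ and let $k_n^*\to\infty$ be given. By Step 4, applied with medians as the $c_K$, there are $\delta>0$ and integers $K_j\to\infty$ such that
\begin{equation}\label{nt}
\sup_c\PP(|Y_{K_j}-c|\le jw_{K_j})\le1-\delta.
\end{equation}
Put $k_j=\lceil(1+\varepsilon_j)K_j\rceil$ and $K_j'=(1+2\varepsilon_j)K_j$. By Lemma \ref{lcl}, we may let $\varepsilon_j\to0$ so slowly that $\PP(N(K_j)\le k_j<N(K_j'))\to1$. Choose $1=n_0<n_1<\cdots$ so that:
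\begin{itemize}
\item $k_j\le k_n^*$ for all $n\ge n_j$, and $K_j'/n_j<1/(jn_{j-1})$;
\item for $n=n_j$, the law of $(\int_0^{K_j}N_n(t)^\tau dt/t,\,N_n(K_j),\,N_n(K_j'))$ is within Prokhorov distance $1/j$ of that of $(Y_{K_j},N(K_j),N(K_j'))$.
\end{itemize}
The second requirement can be met by (\ref{win}). Put $k(n)=k_j$ for $n_j\le n<n_{j+1}$. This is an intermediate sequence with $k\le k_n^*$. Define $F$ by
\[
Q(u)=\gamma\int_u^1\I\Big\{x\notin\bigcup_j[K_j/n_j,K_j'/n_j]\Big\}\frac{dx}x .
\]
On the logarithmic scale, the lengths of the deleted intervals tend to $0$ and the gaps between them tend to infinity. So $Q(ux)-Q(u)\to-\gamma\log x$, and $F\in\mathcal F_\gamma$.

For $n=n_j$, with probability tending to $1$, we have $nU_{1,n}>1/j$ and $t_n\in[K_j,K_j']$. Then (\ref{int}) reads
\[
k^\tau T_n(\tau)=\gamma\int_0^{K_j}N_n(t)^\tau\frac{dt}t .
\]
Since $v_{n_j}\sim\gamma w_{K_j}$, (\ref{nt}) shows that no centering makes $Z_n$ tight. So (c) fails.
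\end{proof}

\section{Remarks and Applications}\label{appl}

\subsection{When the laws of the independent case persist}

The conditions of \cite{LDD} are stated with the representations of Karamata and de Haan. There are functions $p(u)$ and $b(u)$, tending to $0$ as $u\to0$, such that
\[
Q(u)=\log c+\log(1+p(u))-\gamma\log u+\int_u^1\frac{b(t)}t\,dt\qquad\text{if }\gamma>0,
\]
and, if $\gamma=0$,
\[
Q(u)=d-s(u)+\int_u^1\frac{s(t)}t\,dt,\qquad s(u)=c(1+p(u))\exp\int_u^1\frac{b(t)}t\,dt.
\]
Let $g_1$ and $g_2$ be the suprema of $|p|$ and $|b|$ on $(0,c_0k/n]$, for some $c_0>1$. For $\gamma>0$, conditions (C1) and (C2) of \cite{LDD} amount to $(kg_1+g_2)k^\tau=o(w_k)$. For $\gamma=0$, their condition (C3) amounts to $(g_1+g_2\log k)k^\tau=o(w_k)$. Each is stronger than
\begin{equation}\label{weak}
(g_1+g_2)k^\tau=o(w_k).
\end{equation}
As in \cite{LDD}, let $a_n(\tau)=k^{-\tau}\sum_{j\le k}j^{\tau-1}$ and $\sigma_n^2(\tau)=k^{-2\tau}\sum_{j\le k}j^{2\tau-2}$.

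\begin{corollary}\label{cor}
Assume (R), (S), (W) and (\ref{weak}), with $\gamma\ge0$ and $0<\tau\le1/2$. Then
\[
\frac{T_n(\tau)-a_n(\tau)s(k/n)}{s(k/n)\sigma_n(\tau)}\leadsto
\begin{cases}
\mathcal N(0,\kappa(1/2)),&\tau=1/2,\\[2pt]
\zeta(2-2\tau)^{-1/2}\{\mathcal L_\Theta(\tau,0)-\zeta(1-\tau)\},&\tau<1/2.
\end{cases}
\]
The limit is $\mathcal N(0,1)$, respectively $\mathcal L(\tau)$, if and only if the extremes do not cluster.
\end{corollary}

\begin{proof}
Put $g=g_1+g_2$. In both cases, for large $n$ and $0<x\le c_0$, the representations give $|s(xk/n)/s(k/n)-1|\le Cg(1+|\log x|)x^{-g}$ and
\[
\Big|\frac{Q(xk/n)-Q(k/n)}{s(k/n)}+\log x\Big|\le Cg\,x^{-\tau/2}.
\]
As $g\log k\to0$, the first bound gives $v_n\sim s(k/n)w_k$. The second, with (\ref{weak}), gives (L) and $k^\tau(e_n-s(k/n)/\tau)=o(v_n)$. Moreover $k^\tau(a_n(\tau)-1/\tau)\to\zeta(1-\tau)$. Also $k^{2\tau}\sigma_n^2(\tau)$ tends to $\zeta(2-2\tau)$ for $\tau<1/2$ and is asymptotic to $\log k$ for $\tau=1/2$. The convergence thus follows from Theorem \ref{t1}.

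The last assertion is clear for $\tau=1/2$, so let $\tau<1/2$. Without clustering, $N$ is a standard Poisson process with points $\Gamma_j$, and the $E_j=j\log(\Gamma_{j+1}/\Gamma_j)$ are independent standard exponentials. The integral (\ref{limit}) over $(0,\Gamma_{m+1})$ equals $\sum_{j\le m}j^{\tau-1}E_j-\Gamma_{m+1}^\tau/\tau$, and $\Gamma_{m+1}^\tau-m^\tau\to0$ in probability. Hence
\[
\mathcal L_\Theta(\tau,0)=\sum_{j\ge1}j^{\tau-1}(E_j-1)+\zeta(1-\tau).
\]
This identifies the limit as $\mathcal L(\tau)$. It also shows that $\E\exp(2^{-\tau}\mathcal L_\Theta(\tau,0))<\infty$.

We show that this moment is infinite under clustering. For some $\delta>0$, with positive probability, $q$ has two coordinates larger than $\delta$. Let $N^*$ be the contribution to $N$ of the points with $y>1$, and let $\mathcal L^*$ be the corresponding integral (\ref{limit}). It is a.s. finite, because $N=N^*$ on an event of probability $e^{-1}$ independent of $N^*$.

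Condition on $\Xi$ having exactly one point $(y,q)$ with $y\le1$, and on $q$ being as above. Then $y$ is uniform and independent of $N^*$, and $N^*=0$ on $(0,1]$. For $y<\delta$ we have $N\ge2$ on $(y/\delta,1]$, so $\mathcal L_\Theta(\tau,0)\ge\mathcal L^*+2^\tau\log(\delta/y)$. Since $\int_0^\delta dy/y=\infty$, the moment is infinite.
\end{proof}

\subsection{Transformed Gaussian sequences}

Let $U_i$ be a decreasing function of $\xi_i$, where $(\xi_i)$ is now a stationary Gaussian sequence with correlations $\varrho_h$ and $\sum|\varrho_h|<\infty$. Since $|\varrho_h|<1$ for $h\neq0$, (R) holds without clustering. The Hermite expansion gives $|\Cov(f(U_0),f(U_h))|\le|\varrho_h|\|f\|^2$, hence (S).

For (W2), write $f(U_i)=g(\xi_i)$; by approximation we may take $g$ smooth and nondecreasing. Multiply the covariances between $I$ and $J$ by $\theta\in[0,1]$. Gaussian integration by parts bounds the derivative of $\E_\theta e^{\ii z(S_I+S_J)}$ in $\theta$ by
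\[
z^2\sum_{i\in I,j\in J}|\Cov(\xi_i,\xi_j)|\,\E_\theta\, g'(\xi_i)g'(\xi_j).
\]
The integral of this bound over $[0,1]$ is $z^2\sum|\Cov(g(\xi_i),g(\xi_j))|$, which is (W2). So the conclusions of \cite{LDD} hold unchanged for all these sequences.

\subsection{Mixing sequences and a volatility model}

Sequences that are $m$-dependent satisfy (S) and (W1). More generally, consider a bound of the kind used by Drees \cite{Dr2}:
\begin{equation}\label{dr}
\PP(U_h<u\mid U_0<u)\le\omega_h+Cu^\delta\quad(h\ge1,\ u\text{ small}),\qquad\sum_h\omega_h^{1/2}<\infty,
\end{equation}
with $\omega_h>0$ and $0<\delta\le1$. \emph{If (\ref{dr}) holds and $\alpha(h)=O(h^{-a})$ for some $a>2+2/\delta$, then (S) and (W1) hold.}

To see this, let $C_h(x,y)=\Cov(\I\{U_0<x\},\I\{U_h<y\})$. For small $x\le y$, both $|C_h(x,y)|$ and $|C_h(y,x)|$ are at most
\[
\min(x,\omega_hy)+C\min(x,y^{1+\delta},h^{-a}).
\]
The sum over $h$ of the second terms is at most $C\min(x,y^{1+\delta})^{1-1/a}\le C(xy)^\theta$, where $\theta=(1-1/a)(1+\delta)/(2+\delta)>1/2$. Each $f\in\mathcal M_u$ equals $\int\I_{(0,x)}\pi(dx)$ a.e., for a finite measure $\pi$ on $(0,u]$. By the Cauchy--Schwarz inequality,
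\[
\iint\min(x,\omega y)\pi(dx)\pi(dy)=\int f(t)f(t/\omega)\,dt\le\omega^{1/2}\|f\|^2,
\]
with $f$ extended by $0$, and $\int x^\theta\pi(dx)=\theta\int t^{\theta-1}f(t)\,dt\le Cu^{\theta-1/2}\|f\|$. Thus $\rho(m,u)\le2\sum_{h>m}\omega_h^{1/2}+Cu^{2\theta-1}$, which gives (S).

As an example, take the ARCH(1) variance process $X_i=1+\epsilon_i^2X_{i-1}$, with independent standard normal $\epsilon_i$. It is geometrically strongly mixing, $x\PP(X_0>x)$ has a positive limit, and (R) holds with $\Theta_h=\epsilon_1^2\cdots\epsilon_h^2$ for $h\ge1$; see \cite{BDM}. With $c=\E|\epsilon_1|=\sqrt{2/\pi}$ we have $\E(X_h^{1/2}\mid X_0)\le c^hX_0^{1/2}+C$. Markov's inequality gives (\ref{dr}) with $\omega_h=Cc^h$ and $\delta=1/2$. Since $\E\Theta_{-h}^{1/2}=\E\Theta_h^{1/2}$ by (\ref{cov}) below,
\[
\kappa(1/2)=\frac{1+c}{1-c}\approx8.9 .
\]
The asymptotic standard deviation of $T_n(1/2)$ is thus about three times that for independent data.

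\subsection{Moving maxima}

Let $\xi_i=\max_{j\ge1}q_j\xi'_{i-j}$, where the $\xi'_i$ are independent unit Fr\'echet variables, $\sum q_j=1$, and $q_j$ is proportional to $j^{-a}$ with $1<a\le2$. The cluster $q$ is a shift of $(q_j)$, so Lemma \ref{lcl} gives $\kappa(\tau)=(\sum_jq_j^{1-\tau})^{1/(1-\tau)}$. By Theorem \ref{t2}, for $\gamma>0$, (\ref{main}) holds for all $F\in\mathcal F_\gamma$ and all intermediate $k$ if and only if $\tau<1-1/a$. Dependence can therefore move the critical value of $\tau$ to any point of $(0,1/2]$.

\section{Lemmas and Tools}\label{lem}

The two identities in the first lemma are known consequences of the shift invariance of $\nu$ (compare \cite{DHS,BMW}). We include their short proof.

\begin{lemma}\label{lcl}
Assume (R) and $\|\Theta\|_1<\infty$ a.s. For measurable $g\ge0$ with $g(0)=0$ and measurable shift invariant $H\ge0$,
\begin{equation}\label{mt}
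\int_0^\infty g(1/t)\,\E H(\Theta/t)\,dt=\int_0^\infty\E\Big[H(q/t)\sum_hg(q_h/t)\Big]dt .
\end{equation}
Moreover $\kappa(\tau)=\E W(q)^{1/(1-\tau)}$, $N(t)/t\to1$ in probability as $t\to\infty$, and $\sup_{t>0}N(t)/t<\infty$ a.s.
\end{lemma}

\begin{proof}
By (\ref{nu}) and shift invariance, the left side of (\ref{mt}) equals
\[
\sum_h\int\frac{x_h}{\|x\|_1}g(x_0)H(x)\,\nu(dx)=\int\frac{x_0}{\|x\|_1}H(x)\sum_hg(x_h)\,\nu(dx).
\]
Apply (\ref{nu}) again and replace $t$ by $\|\Theta\|_1t$ to get the right side. If $W(\Theta)<\infty$ a.s., the choice $g(x)=x^{1-\tau}$, $H=\I\{W>1\}/W$ gives the formula for $\kappa(\tau)$. Otherwise both sides of that formula are infinite.

By scaling, the characteristic exponent of $N(t)$ is $t$ times that of $N(1)$. Since $\E N(1)=1$, the weak law follows.

The points of $\Xi$ with $y\le1$ are finite in number, and each adds at most $1/y$ to $N(t)/t$. The contribution $N^*$ of the others vanishes on $(0,1]$ and satisfies $\E N^*(t)\le t$. Since $\sum_j2^{-j}c_q(2^j/y)\le2\sum_hq_h/y=2/y$,
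\[
\sum_{j\ge0}\Var\big(2^{-j}N^*(2^j)\big)=\int_1^\infty\E\sum_{j\ge0}4^{-j}c_q(2^j/y)^2\,dy\le4.
\]
So $2^{-j}N^*(2^j)$ is a.s. bounded, and monotonicity completes the proof.
\end{proof}

From now on, $r=\lfloor n^{1/3}\rfloor$. The next lemma is Bernstein's blocking argument.

\begin{lemma}\label{lbl}
Assume (S) and (W). Let $f_n\in\mathcal M_{u_n}$, with $u_n\to0$ and $n\|f_n\|^2=O(1)$. Put $B_{n,j}=\sum_{i=1}^j\{f_n(U_i)-\E f_n(U_0)\}$. Then, for every real $z$,
\[
\E e^{\ii zB_{n,n}}-(\E e^{\ii zB_{n,r}})^{\lfloor n/r\rfloor}\to0.
\]
\end{lemma}

\begin{proof}
Split $\{1,\dots,n\}$ into blocks of length $r$. The last incomplete block is negligible by (\ref{var}).

Under (W1), choose $l=o(r)$ with $(n/r)\alpha(l)\to0$; this is possible since $n/r=O(r^2)$. Delete the last $l$ terms of each block. By (\ref{var}), this changes both the sum of the blocks and the sum of their independent copies by a centered variable of variance $O(l/r)$. By the inequality of Volkonskii and Rozanov \cite{VR}, the characteristic functions of the two shortened sums differ by at most $16(n/r)\alpha(l)$.

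Under (W2), separate the blocks one at a time. For any $m$, the total error is at most
\[
Cz^2n\sum_{h\ge1}\min(h/r,1)|\Cov(f_n(U_0),f_n(U_h))|\le Cz^2\{m^2/r+\rho(m,u_n)\}.
\]
Let $n\to\infty$ and then $m\to\infty$.
\end{proof}

The following is a version of the point process theorem of \cite{DH} under our hypotheses.

\begin{lemma}\label{lpp}
Condition (P) holds under (R), (S) and (W). It also holds for sequences of max-stable type with $\|\Theta\|_1<\infty$ a.s.
\end{lemma}

\begin{proof}
By (R), $u^{-1}\Cov(\I\{U_0<u\},\I\{U_h<u\})\to\E\min(\Theta_h,1)$ as $u\to0$. So (S) gives $\sum_h\E\min(\Theta_h,1)<\infty$, and $\|\Theta\|_1<\infty$ a.s. in both cases.

Let $\phi=\sum_{j\le d}a_j\I_{(0,x_j)}$ with $a_j\ge0$, and put $\phi(\infty)=0$ and $x^*=\max x_j$. By the continuity theorem for Laplace transforms, it suffices to prove that $\sum_i\phi(nU_i)\leadsto\sum_ja_jN(x_j)$. Fix $z$ and put $\chi(x)=(e^{\ii zx}-1)/x$, a bounded Lipschitz function. By (\ref{mt}), extended to bounded complex $H$ by linearity,
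\[
\Lambda:=\int_0^\infty\phi(t)\,\E\chi\Big(\sum_h\phi(t/\Theta_h)\Big)dt=\int_0^\infty\E\big(e^{\ii z\sum_h\phi(t/q_h)}-1\big)dt .
\]
Thus $e^\Lambda$ is the characteristic function of $\sum_ja_jN(x_j)$ at $z$.

Assume (R), (S) and (W). Put $\phi_i=\phi(nU_i)$ and $A=\sum_{i=1}^r\phi_i$, so that $e^{\ii zA}-1=\sum_{i=1}^r\phi_i\chi(A)$. For $m<i\le r-m$, replace $\chi(A)$ by $\chi(\sum_{|h|\le m}\phi_{i+h})$. The mean error is at most
\[
C\sum_{m<|h|<r}\E\phi_0\phi_h\le C\{\rho(m,x^*/n)/n+r/n^2\}.
\]
The other $2m$ terms are $O(1/n)$ each. Hence
\[
\frac nr\,\E(e^{\ii zA}-1)=n\,\E\,\phi_0\chi\Big(\sum_{|h|\le m}\phi_h\Big)+O\Big(\rho(m,x^*/n)+\frac rn+\frac mr\Big).
\]
By (R) with $u=x^*/n$, the first term on the right converges to the integral defining $\Lambda$, with the sum restricted to $|h|\le m$. The discontinuities of $\phi$ do not matter, since $V$ is uniform and independent of $\Theta$. Letting $m\to\infty$ gives $(\E e^{\ii zA})^{\lfloor n/r\rfloor}\to e^\Lambda$, and Lemma \ref{lbl} concludes.

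For max-stable type, let $\tilde N_n(t)=\sum_{x\in\Pi}\#\{1\le i\le n:x_i>n/t\}$. Both $N_n(t)$ and $\tilde N_n(t)$ have mean $t$. Both dominate $\#\{1\le i\le n:\xi_i>n/t\}$, whose mean tends to $t$. So we may replace $N_n$ by $\tilde N_n$. By shift invariance and (\ref{nu}), the characteristic exponent of $\sum_ja_j\tilde N_n(x_j)$ is
\[
\frac1n\sum_{i=1}^n\int_0^\infty\phi(t)\,\E\chi\Big(\sum_{-i<h\le n-i}\phi(t/\Theta_h)\Big)dt,
\]
which tends to $\Lambda$ by dominated convergence.
\end{proof}

\begin{lemma}\label{lclt}
Assume (R), (S) and (W). Let $\phi_n\ge0$ be nonincreasing on $(0,\infty)$ and vanish on $[k,\infty)$. Suppose that
\begin{enumerate}
\item[(i)] $\int\phi_n^2\to1$, and $\phi_n(x)\le\eta_n(x\vee1)^{-1/2}$ with $\eta_n\to0$;
\item[(ii)] there are intervals $I_n$ with $\int_{I_n^c}\phi_n^2\to0$ such that $\phi_n(xy)/\phi_n(x)\to y^{-1/2}$, uniformly for $x\in I_n$ and $y$ in compact subsets of $(0,\infty)$.
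\end{enumerate}
Then $\kappa(1/2)<\infty$ and $\sum_{i=1}^n\phi_n(nU_i)-\int\phi_n\leadsto\mathcal N(0,\kappa(1/2))$.
\end{lemma}

\begin{proof}
Put $f_n(u)=\phi_n(nu)$, so that $f_n\in\mathcal M_{k/n}$. We first show that, for each $h\in\mathbb Z$,
\begin{equation}\label{cov}
n\Cov(f_n(U_0),f_n(U_h))\to\E\Theta_h^{1/2}.
\end{equation}
Since $n(\E f_n(U_0))^2\le(k/n)\int\phi_n^2\to0$, it suffices to study $n\E f_n(U_0)f_n(U_h)$.

Fix $M>1$ such that neither $M$ nor $1/M$ is an atom of $\Theta_h$. By monotonicity, each of the events $\{U_h>MU_0\}$ and $\{U_0>MU_h\}$ contributes at most
\[
\int\phi_n(x)\phi_n(Mx)\,dx\le M^{-1/2}\int\phi_n^2 .
\]
The event $\{nU_0\notin I_n\}$ contributes $o(1)$ by the Cauchy--Schwarz inequality. On the remaining event, (ii) gives $f_n(U_h)=f_n(U_0)\{(U_0/U_h)^{1/2}+o(1)\}$ uniformly.

As $f_n^2$ is nonincreasing, the measure $nf_n(U_0)^2d\PP$ is a mixture of the laws $\PP(\cdot\mid U_0<u)$ with $u\le k/n$, and its mass tends to $1$. Under it, $U_0/U_h$ converges in law to $\Theta_h$ by (R). So the contribution of the remaining event tends to $\E[\Theta_h^{1/2};\,1/M\le\Theta_h\le M]$. Letting $M\to\infty$ proves (\ref{cov}).

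From (\ref{cov}) and (S) we get $\kappa(1/2)<\infty$ and $(n/r)\E B_{n,r}^2\to\kappa(1/2)$. By Lemma \ref{lbl}, it remains to check Lindeberg's condition for independent copies of $B_{n,r}$.

Put $\tilde f=(f_n-\eta_n/r)_+\in\mathcal M_{k/n}$ and $A=\sum_{i=1}^r\tilde f(U_i)$. By (i), $\tilde f\le\eta_n$ and $\tilde f(u)=0$ for $nu\ge r^2$, so $n\E\tilde f(U_0)\le2\eta_nr$. Since $0\le f_n-\tilde f\le\eta_n/r$, it follows that $|B_{n,r}|\le A+3\eta_n$. Also
\[
A^2\le(2m+1)\eta_nA+R_m,\qquad R_m=\sum_{1\le i,j\le r,\ |i-j|>m}\tilde f(U_i)\tilde f(U_j).
\]
For fixed $\varepsilon>0$ and $m$, and for large $n$, we therefore have $B_{n,r}^2\le4A^2\le8R_m$ on $\{|B_{n,r}|>\varepsilon\}$. Finally, as $r^3\le n$,
\[
\frac nr\,\E R_m\le2\rho(m,k/n)\int\phi_n^2+nr(\E\tilde f(U_0))^2\le2\rho(m,k/n)\int\phi_n^2+4\eta_n^2 .
\]
Let $n\to\infty$ and then $m\to\infty$.
\end{proof}

\begin{lemma}\label{lms}
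Let $(U_i)$ be of max-stable type, and let $\phi\ge0$ be bounded, nonincreasing and zero on $[n/2,\infty]$. Then, with $\psi(y)=\min(|y|,y^2)$,
\[
\E\,\psi\Big(\sum_{i=1}^n\phi(nU_i)-\int_0^\infty\phi\Big)\le8D(\phi),
\]
where
\[
D(\phi)=\int_0^\infty\phi(t)\,\E\min\Big(1,\sum_h\phi(t/\Theta_h)\Big)dt .
\]
\end{lemma}

\begin{proof}
The function $g(z)=\phi(n(1-e^{-1/z}))$ is nondecreasing, with $g(0)=0$. It satisfies $g(z)\le\phi(n/(2z))$, because $-\log(1-u)\le2u$ for $u\le1/2$. Put $\Phi=\sum_{i=1}^ng(\xi_i)$ and $\Delta(x)=\sum_{i=1}^ng(x_i)$. Adding a point $x$ to $\Pi$ increases $\Phi$ by at most $\Delta(x)$.

Let $\Phi_0$ be the value of $\Phi$ computed from the points with $\Delta\le1$ only. Then $\Phi\ge\Phi_0$ and $\E(\Phi-\Phi_0)\le\int_{\Delta>1}\Delta\,d\nu$. The Poincar\'e inequality \cite[Theorem 18.7]{LP} bounds the variance of a square integrable Poisson functional by the $\nu$-integral of the mean squared effect of adding one point. So $\Var\Phi_0\le\int_{\Delta\le1}\Delta^2d\nu$. Since $\psi(a+b)\le4a^2+2|b|$,
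\[
\E\psi(\Phi-\E\Phi)\le4\int\Delta\min(1,\Delta)\,d\nu\le4n\int g(x_0)\min\Big(1,\sum_hg(x_h)\Big)\nu(dx),
\]
where the last step uses shift invariance. By (\ref{nu}) and the bound on $g$, the right side is at most $8D(\phi)$.
\end{proof}

\section{Conclusion}\label{conc}

For small parameters, the limit law of the generalized Hill process of a weakly dependent sequence is determined by the extreme value index and the spectral tail process. The laws of \cite{LDD} correspond exactly to the absence of clusters. For $\gamma>0$, their rates correspond exactly to $\kappa(\tau)<\infty$, in the sense of Theorem \ref{t2}. Two questions remain open when $\kappa(\tau)=\infty$. We have shown that the rate fails for some $F\in\mathcal F_\gamma$, but not that it fails for each one, and we have not identified the normalizations and limit laws that replace (\ref{main}).

\begin{thebibliography}{99}

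\bibitem{BS} B. Basrak and J. Segers (2009). Regularly varying multivariate time series. \emph{Stochastic Process. Appl.} 119, 1055--1080.

\bibitem{BDM} D. Buraczewski, E. Damek and T. Mikosch (2016). \emph{Stochastic Models with Power-Law Tails}. Springer.

\bibitem{BMMW} G. Buritic\'a, N. Meyer, T. Mikosch and O. Wintenberger (2021). Some variations on the extremal index. arXiv:2106.05117.

\bibitem{BMW} G. Buritic\'a, T. Mikosch and O. Wintenberger (2021). Large deviations of $\ell^p$-blocks of regularly varying time series and applications to cluster inference. arXiv:2106.12822.

\bibitem{CG} V. Chavez-Demoulin and A. Guillou (2017). Risk measure estimation for $\beta$-mixing time series and applications. arXiv:1708.04950.

\bibitem{CHM} S. Cs\"org\H{o}, E. Haeusler and D. M. Mason (1991). The asymptotic distribution of extreme sums. \emph{Ann. Probab.} 19, 783--811.

\bibitem{DH} R. A. Davis and T. Hsing (1995). Point process and partial sum convergence for weakly dependent random variables with infinite variance. \emph{Ann. Probab.} 23, 879--917.

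\bibitem{DL} A. Diop and G. S. Lo (2009). Ratio of generalized Hill's estimator and its asymptotic normality theory. \emph{Math. Methods Statist.} 18, 117--133.

\bibitem{DHS} C. Dombry, E. Hashorva and P. Soulier (2018). Tail measure and spectral tail process of regularly varying time series. \emph{Ann. Appl. Probab.} 28; arXiv:1710.08358.

\bibitem{Dr} H. Drees (2000). Weighted approximations of tail processes for $\beta$-mixing random variables. \emph{Ann. Appl. Probab.} 10, 1274--1301.

\bibitem{Dr2} H. Drees (2003). Extreme quantile estimation for dependent data, with applications to finance. \emph{Bernoulli} 9, 617--657.

\bibitem{FLAN} A. M. Fall, G. S. Lo, A. Adekpedjou and C. H. Ndiaye (2013). A supermartingale argument for characterizing the functional Hill process weak law for small parameters. arXiv:1306.5462.

\bibitem{HF} L. de Haan and A. Ferreira (2006). \emph{Extreme Value Theory: An Introduction}. Springer.

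\bibitem{Hs} T. Hsing (1991). On tail index estimation using dependent data. \emph{Ann. Statist.} 19, 1547--1569.

\bibitem{LP} G. Last and M. Penrose (2018). \emph{Lectures on the Poisson Process}. Cambridge University Press.

\bibitem{LD} G. S. Lo and E. H. Deme (2011). A functional generalized Hill process and applications. arXiv:1111.3988.

\bibitem{LDD} G. S. Lo, E. H. Deme and A. Diop (2011). On the generalized Hill process for small parameters and applications. arXiv:1111.4564.

\bibitem{MO} A. W. Marshall and I. Olkin (1983). Domains of attraction of multivariate extreme value distributions. \emph{Ann. Probab.} 11, 168--177.

\bibitem{MM} M. Matsui and T. Mikosch (2025). The Gaussian central limit theorem for a stationary time series with infinite variance. arXiv:2503.15894.

\bibitem{Ne} C. M. Newman (1980). Normal fluctuations and the FKG inequalities. \emph{Comm. Math. Phys.} 74, 119--128.

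\bibitem{VR} V. A. Volkonskii and Yu. A. Rozanov (1959). Some limit theorems for random functions I. \emph{Theory Probab. Appl.} 4, 178--197.

\end{thebibliography}

\end{document}
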